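# A Learnable Class That No Kernel Machine Can Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive support vector machine of Gammerman, Vovk and Vapnik is confident when there are few support vectors. We show that for a very simple learnable class no kernel brings this about. The planes in three-dimensional space over a large finite field have VC dimension 3. Yet, whatever the kernel, examples labeled by a random plane cannot be told from completely random data by any fixed procedure that applies arithmetic, exponentiation, comparison and optimization to the kernel values. Moreover, every kernel expansion over the training set errs with probability close to 1/2, however its coefficients are chosen. Nothing is assumed about dimension, margin, positive definiteness or numerical precision. We also show that every class of finite VC dimension does have few support vectors when the feature map is chosen transductively. For VC dimension $d$ the best worst-case fraction is then $l^{-\Theta(1/d)}$, where $l$ is the sample size.

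## 1 THE PROBLEM

Let $(x_1,y_1),\dots,(x_{l+1},y_{l+1})$ be i.i.d. examples with objects $x_i\in X$ and labels $y_i=h(x_i)\in\{-1,1\}$, where $h$ is an unknown member of a known class $H$. The last label is hidden. If $H$ has VC dimension $d$, this label can be predicted with error probability at most $d/(l+1)$ [17]. Can a support vector (SV) machine predict it, if we may design the kernel with full knowledge of $H$?

The machine maps the objects into a Hilbert space by a feature map $\phi$ and minimizes

$$\frac12\|w\|^2+C\sum_i\bigl(1-y_i(w\cdot\phi(x_i)+b)\bigr)_+^2 .\tag{1}$$

It uses the objects only through the kernel $K(x,x')=\phi(x)\cdot\phi(x')$. The *support vectors* are the examples with $y_i(w\cdot\phi(x_i)+b)\le1$. When all labels coincide we count every example as a support vector.

Gammerman, Vovk and Vapnik [14] solve (1) for both values of the hidden label. We call the two labeled samples the *right picture* and the *wrong picture*. The last example is a support vector in at least one of them [14, Lemma 2], and the *incertitude* of a prediction is the fraction of support vectors in the rejected picture. Their method therefore depends on support vectors being scarce, and they attribute the success of SV machines to this scarcity. Later work has turned the observed number of support vectors into high-probability error bounds [6, 15].

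Vapnik [21, Theorem 5.2] gives three reasons why an SV machine may generalize: low dimension, large margin, and few support vectors. The first two are known to be unavailable for some classes of small VC dimension [1, 5]; see [3, 9, 18] for approximate and more general embeddings. These results leave the third reason open. They also leave open whether one can succeed with some other rule of the form

$$x\mapsto\operatorname{sign}\Bigl(b+\sum_{i=1}^l\alpha_i\cdot K(x_i,x)\Bigr).\tag{2}$$

We exclude both possibilities for an explicit class.

**Remark 1** The lower bounds for rules (2) that we know of, such as those in [18, 23], fix the distribution of the objects and let the VC dimension grow. Such arguments cannot answer our question. Under a fixed distribution, every member of a class of VC dimension $d$ is within $\epsilon$ of one of $O_d(\epsilon^{-d})$ members [16], and these can serve as features.

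## 2 PLANES AND RANDOM DATA

We state the main result here and prove it in Sections 4 and 5.

Let $X=\mathbb F_q^3$, where $q$ is a prime power, and let $H$ consist of the affine planes, the points of a plane being labeled 1. This class has VC dimension 3. Indeed, four shattered points would be affinely independent, and then no plane could contain them all.

We compare two ways of generating $m$ examples.

- In the *plane model* a plane $B$ is chosen uniformly at random. Given $B$, the examples are i.i.d. The label is a fair coin, and the object is uniform on $B$ if the label is 1 and uniform on $X\setminus B$ otherwise.
- In the *random model* all objects and all labels are independent and uniform.

From now on a *kernel* is an arbitrary function $K:X\times X\to\mathbb R^\kappa$. It need not be symmetric or bounded independently of $q$. The usual kernels have $\kappa=1$, whatever the dimension of the feature space.

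A *kernel statistic* is a function, with finitely many values, of the labels and the array $(K(x_i,x_j))_{i,j\le m}$, which is *tame* as a function of the array. Tame means expressible by a formula with $+$, $\times$, $\exp$, $<$ and quantifiers over real numbers (Section 3). The formula may depend on $m$ and $\kappa$ in any way, but not on $q$. Real parameters such as $C$ may depend on $q$, since they can be appended to $K$ as constant coordinates.

The definition covers the predictions of SV machines, kernel ridge and logistic regression, nearest neighbours for an arbitrary distance, and graph Laplacian methods. It also covers the choice among $\kappa$ kernels by cross-validation, and the set of support vectors in either picture.

**Theorem 1** *Fix $m$, $\kappa$, a kernel statistic $T$ and $\epsilon>0$. For all sufficiently large $q$ and every kernel $K$, the distributions of $T$ in the plane model and in the random model are within $\epsilon$ in total variation.*

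As in [14], but allowing inequality, a *permutation measure of impossibility* is a function $p\ge0$ of $l+1$ examples whose average over all their orderings is at most 1. A large value of $p$ is evidence against a picture.

**Corollary 1** *Fix $l$, $\kappa$ and $\epsilon,\delta>0$, and in (c) and (d) fix the method. For all sufficiently large $q$, the following hold in the plane model for every kernel $K$.*

*(a) With probability at least $1-\epsilon$ over the plane and the training set, every rule of the form (2) has error probability at least $1/2-\epsilon$.*

*(b) If $K$ comes from a feature map, then for every $C>0$ the expected fraction of support vectors is at least $1/2-\epsilon$ in each picture.*

*(c) A prediction that is a kernel statistic, and does not use $y_{l+1}$, is wrong with probability at least $1/2-\epsilon$.*

*(d) A permutation measure of impossibility that is a tame function of the kernel values and labels reaches $1/\delta$ in the wrong picture with probability at most $\delta+\epsilon$.*

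Part (a) places no restriction on how the coefficients are found. They may be chosen by someone who knows the plane.

To obtain a single class, take the planes in $\overline{\mathbb F}_2^{\,3}$, where $\overline{\mathbb F}_2$ is the algebraic closure of $\mathbb F_2$. This countable space contains $\mathbb F_q^3$ for every $q=2^k$. Hence *for every kernel and every sample size there is a distribution, labeled by a plane, on which the best kernel expansion is arbitrarily close to guessing.*

The general transductive scheme of [14, Section 4] has no difficulty with planes. In a given picture, let $A$ index the positive examples outside the affine span of the other positive examples. Let $A'$ index the negative examples inside the affine span of the positive ones. With $0/0=0$, put

$$p=\frac{l+1}{2}\left(\frac{\mathbf 1\{l+1\in A\}}{\#A}+\frac{\mathbf 1\{l+1\in A'\}}{\#A'}\right).$$

In the right picture $A'$ is empty and $\#A\le3$, so $p=0$ with probability at least $1-3/(l+1)$. When this happens, the wrong picture has either $A'=\{l+1\}$, or $l+1\in A$ and $\#A\le4$. The prediction is then correct, with incertitude $1/p\le 8/(l+1)$.

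**Remark 2** Planes cannot be replaced by lines in Theorem 1. Let $K(x,x')$ be a serial number of the line through $x$ and $x'$. Collinearity is then an equality between kernel values, which is a tame condition. Lines over finite fields already have no linear embedding of bounded dimension [1], so the absence of such an embedding is not what causes Theorem 1.

## 3 TAME SETS AND BOXES

A subset of $\mathbb R^N$ is *tame* if it is defined by a first-order formula over the reals that uses real constants, $+$, $\times$, $\exp$ and $<$. A function is tame if its graph is. We need one fact, which follows from Wilkie's theorem [25] and cell decomposition [10, Chapter 3].

**Cell decomposition.** Write the points of $\mathbb R^N$ as $(u,t)$ with $t\in\mathbb R$. Every tame subset of $\mathbb R^N$ is obtained by finitely many unions and intersections from sets of the forms

$$\{u\in D\},\quad\{t<F(u)\},\quad\{t\le F(u)\},\quad\{t>F(u)\},\quad\{t\ge F(u)\},\tag{3}$$

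where $D\subseteq\mathbb R^{N-1}$ and $F:\mathbb R^{N-1}\to\mathbb R$ are tame.

The proofs work unchanged in any o-minimal expansion of the real field.

Let $X$ be a finite nonempty set and $\lambda$ the uniform distribution on it. For $x\in X^m$ and $e\subseteq\{1,\dots,m\}$, write $x_e=(x_i)_{i\in e}$. An *$r$-box* is a set of the form

$$\{x\in X^m:\ x_e\in A_e\text{ for all }e\text{ with }\#e\le r\},$$

where the sets $A_e\subseteq X^e$ are arbitrary. These are the cylinder intersections of [4]. The empty set and $X^m$ are $r$-boxes, and so is any intersection of $r$-boxes.

Given $\Omega\subseteq\mathbb R^N$, index sets $e_1,\dots,e_N$ and functions $f_j:X^{e_j}\to\mathbb R$, put

$$\Omega_f=\{x\in X^m:\ (f_1(x_{e_1}),\dots,f_N(x_{e_N}))\in\Omega\}.$$

Once the labels are fixed, every event determined by a kernel statistic has this form, with $\Omega$ tame and $\#e_j\le2$.

## 4 GENERAL SCHEME

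A real number can carry any amount of information about a pair of objects. The next theorem limits the use that a tame procedure can make of it.

**Theorem 2** *Let $\Omega\subseteq\mathbb R^N$ be tame, let $e_1,\dots,e_N\subseteq\{1,\dots,m\}$ have at most $r$ elements each, and let $\epsilon>0$. There is a number $k$ such that, for every finite $X$ and all functions $f_j:X^{e_j}\to\mathbb R$, some union $W$ of at most $k$ $r$-boxes satisfies*

$$W\subseteq\Omega_f,\qquad\lambda^m(\Omega_f\setminus W)\le\epsilon .$$

**Proof** Let $s=\max_j\#e_j$, and let $\nu$ be the number of $j$ with $\#e_j=s$. We use induction on $(s,\nu)$ in lexicographic order, for all $N$, $\Omega$ and $\epsilon$ at once. If $s=0$ or $N=0$, then $\Omega_f$ is empty or equal to $X^m$.

Let $s\ge1$, and number the functions so that $e=e_N$ has $s$ elements. If the conclusion holds for two subsets of $\mathbb R^N$, it holds for their union and their intersection. So it suffices to treat the sets (3).

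The first of them does not involve $f_N$ and is covered by the inductive assumption. Changing the signs of $f_N$ and $F$ reduces the last two to the preceding two. We may therefore assume that $\Omega=\{t\prec F(u)\}$, where $\prec$ is $<$ or $\le$.

Write $x=(x_e,z)$, where $z$ lists the coordinates outside $e$, and put

$$\Psi(x_e,z)=F\bigl(f_1(x_{e_1}),\dots,f_{N-1}(x_{e_{N-1}})\bigr).$$

Thus $\Omega_f=\{f_N(x_e)\prec\Psi(x_e,z)\}$. For any values $z_1,\dots,z_n$ of $z$, define

$$W_i=\{x:\ f_N(x_e)\prec\Psi(x_e,z_i)\}\ \cap\ \{x:\ \Psi(x_e,z_i)\le\Psi(x_e,z)\}.\tag{4}$$

Each $W_i$ is contained in $\Omega_f$.

Draw $x,z_1,\dots,z_n$ independently and uniformly, and consider the $n+1$ numbers

$$\Psi(x_e,z),\ \Psi(x_e,z_1),\ \dots,\ \Psi(x_e,z_n).$$

If $x\in\Omega_f$ lies in no $W_i$, then the first number is strictly the smallest of those numbers $\psi$ in the list that satisfy $f_N(x_e)\prec\psi$. At most one entry of the list can have this property, and the entries are i.i.d. given $x_e$. So this event has probability at most $1/(n+1)$. Take $n\ge2/\epsilon$ and fix $z_1,\dots,z_n$ for which

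$$\lambda^m\Bigl(\Omega_f\setminus\bigcup_iW_i\Bigr)\le\epsilon/2 .$$

The first set in (4) depends only on $x_e$, so it is an $r$-box.

The second set is described by the tame condition $F(u')\le F(u)$. Here $u_j=f_j(x_{e_j})$ for $j<N$. If $e_j\subseteq e$, then $u_j'$ is the same variable as $u_j$. Otherwise $u_j'$ is the value of a new function, obtained from $f_j$ by freezing its arguments outside $e$ at $z_i$. This function has index set $e_j\cap e$, which has fewer than $s$ elements.

We have thus removed $f_N$ and added only functions of fewer than $s$ arguments. The new tame condition and its index sets do not depend on $X$, $f$ or $z_i$. By the inductive assumption, the second set in (4) contains a union of boundedly many $r$-boxes that misses at most $\epsilon/(2n)$ of its measure. Intersect these boxes with the first set in (4), and take the union over $i$. □

The exact inclusion $W\subseteq\Omega_f$ is essential. It allows us to pass to distributions concentrated on sets of vanishing uniform measure, such as the set of coplanar tuples.

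**Corollary 2** *Let $Q_q$ be distributions on $X_q^m$ such that $Q_q(W)-\lambda^m(W)\to0$ as $q\to\infty$, uniformly over $r$-boxes $W$. Then for each tame $\Omega$ and index sets of size at most $r$,*

$$\sup_f\,\bigl|Q_q(\Omega_f)-\lambda^m(\Omega_f)\bigr|\to0 .$$

**Proof** By inclusion and exclusion, the assumption extends to unions of $k$ boxes for any fixed $k$. With $W$ from Theorem 2,

$$Q_q(\Omega_f)\ge Q_q(W)\ge\lambda^m(W)-o(1)\ge\lambda^m(\Omega_f)-\epsilon-o(1),$$

uniformly in $f$. The same argument applies to the complement of $\Omega$, and $\epsilon$ is arbitrary. □

**Remark 3** For $r=1$, Theorem 2 is a form of the known regularity lemma for semialgebraic relations [2, 11] and its extension by Chernikov and Starchenko [8]. The idea of contrasting that lemma with incidences over finite fields also appears in [8]. Compositions of tame relations with arbitrary binary functions were studied, with a different conclusion, in [7], and related notions of higher arity appear in [22]. We have not seen Theorem 2 for $r\ge2$. Its sampling step is the permutation argument of [14], applied to a threshold with a single support vector.

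## 5 IMPLEMENTATION FOR PLANES

By Corollary 2, it remains to show that 2-boxes cannot detect a random plane. In this section $X=\mathbb F_q^3$, $B$ is a uniformly random plane, and $\lambda_B$ is the uniform distribution on $B$.

Call two random elements *close* if their distributions are within $O(1/q)$ in total variation. Two points drawn independently from a random line, or from a random plane, are close to two independent points of $X$, because given that they differ they form a uniform pair of distinct points. Computing a variance gives the following consequence.

**Sampling property.** For any $u:X\to[-1,1]$, the average of $u$ over a random line or plane differs from its average over $X$ by $O(q^{-1/2})$ in mean absolute value.

For distributions $\mu,\nu$ on $X$ and $g:X^2\to[-1,1]$, let

$$\|g\|_{\mu,\nu}=\max_{u,v:X\to[-1,1]}\bigl|\mathbf E\,g(a,b)u(a)v(b)\bigr|,$$

where $a\sim\mu$ and $b\sim\nu$ are independent. Two applications of the Cauchy–Schwarz inequality give

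$$\|g\|_{\mu,\nu}^4\le\mathbf E\,g(a,b)\,g(s,b)\,g(a,t)\,g(s,t),\tag{5}$$

with $a,s\sim\mu$ and $b,t\sim\nu$ all independent.

**Lemma 1** *Suppose $|g|\le1$ and $\|g\|_{\lambda,\lambda}\le\delta\le1$. If each of $\mu,\nu$ is either $\lambda$ or $\lambda_B$, then*

$$\mathbf E_B\|g\|_{\mu,\nu}^4\le\sqrt\delta+O(q^{-1/4}).$$

**Proof** Let $J$ be the expectation over $B$ of the right-hand side of (5). If at most one of $\mu,\nu$ is $\lambda_B$, then $(a,b,s,t)$ is close to uniform on $X^4$. For uniform points, fixing $s$ and $t$ bounds the expectation by $\delta$. Hence $J\le\delta+O(1/q)$.

Now let $\mu=\nu=\lambda_B$. At a cost of $O(1/q)$ we may generate the points as follows. Choose a uniform line $L$ and independent points $s,t$ on it. Then choose a uniform plane $B\supseteq L$ and independent points $a,b$ in it.

Apply the Cauchy–Schwarz inequality over $(L,s,t)$ to remove the factor $g(s,t)$. This introduces a second copy $(B',a',b')$, independent of $(B,a,b)$ given $L$, and yields

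$$J^2\le\mathbf E\,g(a,b)\,g(a',b')\,U_L(b,b')\,V_L(a,a')+O(1/q),\tag{6}$$

where

$$U_L(b,b')=\mathbf E_{s\in L}\,g(s,b)g(s,b'),\qquad V_L(a,a')=\mathbf E_{t\in L}\,g(a,t)g(a',t).$$

Given $L$, the points $b$ and $b'$ are independent. Each lies off $L$ with probability $1-1/q$ and is then uniform on $X\setminus L$. So $(L,b,b')$ is close to a line and two points chosen independently, and the same holds for $(L,a,a')$. By the sampling property we can replace $U_L$ and $V_L$ in (6) by the corresponding averages $U$ and $V$ over all of $X$, at a cost of $O(q^{-1/2})$.

The resulting expression involves only $(a,b,a',b')$. With probability $1-O(1/q)$ we have $a\ne b$, $a'\notin B$ and $a\notin B'$. Then $a,b,a'$ span a plane different from $B'$, and $b'$ misses this plane with probability at least $1-1/q$. So the four points are affinely independent with probability $1-O(1/q)$.

Their distribution is invariant under the affine group, which is transitive on affinely independent quadruples. Therefore $(a,b,a',b')$ is close to uniform on $X^4$. For uniform points, fixing $a'$ and $b'$ gives

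$$\bigl|\mathbf E\,g(a,b)\,g(a',b')\,U(b,b')\,V(a,a')\bigr|\le\delta .$$

Hence $J^2\le\delta+O(q^{-1/2})$. □

**Lemma 2** *Fix $m\ge2$ and labels $y_1,\dots,y_m$. Let $Q_q$ be the distribution of the objects in the plane model given these labels. Then $Q_q(W)-\lambda^m(W)\to0$ uniformly over 2-boxes $W$.*

**Proof** At a cost of $m/q$ we may draw the negative objects from all of $X$. Given $B$, the objects are then independent, and the distribution $\mu_i$ of $x_i$ is $\lambda$ or $\lambda_B$. Write the indicator of $W$ as $\prod_{i<j}w_{ij}(x_i,x_j)$, where each $w_{ij}$ takes values in $\{0,1\}$.

Fix $\delta\in(0,1)$. The weak regularity lemma [13] states that for any $w:X^2\to[0,1]$ there is a partition of $X$, with a number of parts bounded in terms of $\delta$ alone, such that $\|w-\bar w\|_{\lambda,\lambda}\le\delta$. Here $\bar w$ is obtained by averaging $w$ over the products of parts.

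Replace the factors $w_{ij}$ by $\bar w_{ij}$ one at a time. When all objects other than $x_i,x_j$ are fixed, the remaining factors have the form $u(x_i)v(x_j)$ with $0\le u,v\le1$. So the replacements change the expectation by at most

$$\sum_{i<j}\mathbf E_B\|w_{ij}-\bar w_{ij}\|_{\mu_i,\mu_j}\le m^2\delta^{1/8}+o(1),$$

by Lemma 1. Under $\lambda^m$ they change it by at most $m^2\delta$.

The product $\prod\bar w_{ij}$ depends only on which parts of the common refinement contain the objects. The number of these parts is bounded in terms of $\delta$ and $m$. By the sampling property, $\mathbf E_B|\lambda_B(A)-\lambda(A)|=O(q^{-1/2})$ for each part $A$. So the two expectations of $\prod\bar w_{ij}$ differ by $o(1)$.

All these estimates are uniform in $W$. Let $q\to\infty$ and then $\delta\to0$. □

**Proof of Theorem 1** We may assume $m\ge2$. The labels have the same distribution in both models. For each of the finitely many label sequences and values of $T$, apply Lemma 2 and Corollary 2 with $r=2$. □

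**Proof of Corollary 1** (a) Take $m=l+n$. Let $T$ be the smallest fraction of the last $n$ examples misclassified by a rule (2). This is a kernel statistic, since the coefficients can be quantified over.

The rules (2) are affine threshold functions of $l\kappa$ features. For given objects they produce at most $(n+1)^{l\kappa+1}$ classifications of the last $n$. In the random model, Hoeffding's lemma therefore gives

$$\mathbf E\,T\ge\frac12-\sqrt{\frac{(l\kappa+1)\ln(n+1)}{2n}} .$$

Choose $n$ large, and then $q$ large. By Theorem 1, $\mathbf E\,T\ge1/2-\epsilon^2$ in the plane model.

Let $R$ be the least error probability of a rule (2), given the plane and the training set. The conditional expectation of $T$ is at most $R$, so $\mathbf E\,R\ge1/2-\epsilon^2$. A constant rule shows that $R\le1/2$. Markov's inequality applied to $1/2-R$ proves (a).

(b) The minimizer $w$ in (1) is a linear combination of the $\phi(x_i)$. So the number of support vectors is a kernel statistic once $C$ is appended to $K$. In the random model the two pictures have the same distribution, and the last example is a support vector in at least one of them. It is therefore a support vector in each with probability at least $1/2$. By symmetry this probability is the expected fraction of support vectors. Apply Theorem 1.

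(c) In the random model every prediction is wrong with probability $1/2$. Apply Theorem 1 to the indicator of error.

(d) In the random model the wrong picture is an i.i.d. sample, so $\mathbf E\,p\le1$ there. Apply Markov's inequality, and then Theorem 1 to the indicator of $p\ge1/\delta$. □

## 6 TRANSDUCTION AND INDUCTION

So far the kernel has been chosen before the data arrive. The argument of [14] allows more. The feature map may depend on the set $U=\{x_1,\dots,x_{l+1}\}$, because this preserves the symmetry between the examples. Such a map need only be defined on $U$, so it provides no general classification rule.

This freedom makes SV machines universal, although at a rate far worse than $d/l$.

**Theorem 3** *(a) Let $H$ have VC dimension at most $d$, let $U$ be a set of $n\ge2$ objects, and let $C>0$. There is a feature map on $U$ under which every nonconstant labeling that differs from a member of $H$ in at most one place has at most*

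$$c_d\,n^{1-1/(d+1)}\ln n$$

*support vectors, where $c_d$ depends only on $d$.*

*(b) For $d\ge7$ and all large $n$, there is a class of VC dimension at most $d$ on $n$ objects with the following property. For every feature map and every $C>0$, some nonconstant member of the class has more than $n^{1-6/d}/d$ support vectors.*

Part (a) covers both pictures whenever the objects are distinct and the training set contains both labels. The incertitude is then $O(l^{-1/(d+1)}\ln l)$. In particular, the false label cannot cause the large growth in the number of support vectors feared in [14, Section 8.2].

**Proof of (a)** Let $s=\lceil n^{d/(d+1)}\rceil$. Choose a maximal set $G$ of restrictions of members of $H$ to $U$ with pairwise Hamming distances at least $s$. Haussler's packing theorem [16] gives $\#G=O_d((n/s)^d)$. Every labeling under consideration is within distance $s$ of some $g\in G$.

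By the theorem of Linial and Novik on neighborly centrally symmetric polytopes [19], there are vectors $v_x$, $x\in U$, of dimension $O(s\ln n)$ with the following property. For any $S\subseteq U$ with $\#S\le s$ and any signs $(y_x)_{x\in S}$, some $w$ satisfies

$$w\cdot v_x=y_x\ \text{ for }x\in S,\qquad|w\cdot v_x|<1\ \text{ for }x\notin S .$$

Put $\phi(x)=((g(x))_{g\in G},v_x)$. Its dimension is $D=O_d(n^{d/(d+1)}\ln n)$.

Given a labeling $y$, take a nearby $g$, let $S$ be the set where they differ, and take $w$ as above. For small $\eta>0$ the function $g(x)+(1+\eta)\,w\cdot v_x$ has sign $y_x$ everywhere. So all our labelings are strictly linearly separable, and they remain so after a small perturbation of $\phi$.

Choose the perturbation so that the vectors $(\phi(x),1,y_x)$ are linearly independent for any $D+2$ objects and any nonconstant signs on them. This is possible because each of the determinants concerned is a nonzero polynomial in $\phi$.

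For the maximal margin hyperplane, the objects with $w\cdot\phi(x)+b=y_x$ include both classes. Hence there are at most $D+1$ of them, and all other objects have margin strictly greater than 1. As $C\to\infty$ the solution of (1) converges to this hyperplane, so for large $C$ it has at most $D+1$ support vectors. There are finitely many labelings, and multiplying $\phi$ by $\gamma$ is equivalent to multiplying $C$ by $\gamma^2$. A large multiple of $\phi$ therefore works for the given $C$. □

For (b) we use a counting argument of the kind found in [1, 5]. It relies on Warren's theorem [20, 24]: $M\ge v$ real polynomials of degree at most $k$ in $v$ variables have at most $(ckM/v)^v$ sign patterns, zeros included, where $c$ is an absolute constant.

**Proof of (b)** Draw $n^4$ labelings independently, each label being 1 independently with probability $\theta=n^{-6/d}$. If $d+1$ objects are shattered, then their $d+1$ subsets of size $d$ are labeled positively by $d+1$ different labelings. This has probability at most

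$$n^{d+1}(n^4\theta^d)^{d+1}=n^{-(d+1)}.$$

Put $s=\theta n/d$. For a kernel matrix $K$ and a constant $C$, let $\mathcal L$ be the set of nonconstant labelings with at most $s$ support vectors. The labeled support vectors determine the solution of (1), and hence all other labels. So $\#\mathcal L\le(2n+1)^s$.

We next count the possible sets $\mathcal L$. Let $Q=K+I/(2C)$, a positive definite matrix. For nonconstant $y$ the solution is $w=\sum_i\beta_i\phi(x_i)$, where $\beta$ has a nonempty support $A$ and is characterized by

$$\sum_i\beta_i=0,\qquad(Q\beta)_i+b=y_i\ \text{ and }\ y_i\beta_i>0\quad(i\in A),\qquad y_i\bigl((Q\beta)_i+b\bigr)\ge1\quad(i\notin A).$$

For each $A$ and $y$ the equations have a unique solution, given by Cramer's rule. So the support vectors of all labelings are determined by the signs of $O(n4^n)$ polynomials of degree $O(n)$ in the entries of $Q$. By Warren's theorem there are $2^{O(n^3)}$ possible sets $\mathcal L$.

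Fix one of them. A random labeling is nonconstant and has at least $\theta n/2$ positive labels with probability $1-o(1)$. Each such labeling has probability at most $\theta^{\theta n/2}$. So a random labeling is constant or belongs to $\mathcal L$ with probability at most

$$(2n+1)^s\,\theta^{\theta n/2}+o(1)=\bigl((2n+1)/n^3\bigr)^s+o(1)\le1/2 .$$

All $n^4$ labelings do so with probability at most $2^{-n^4}$. A union bound over $\mathcal L$ completes the proof. □

## 7 DISCUSSION

### 7.1 KERNELS WITH MORE THAN TWO ARGUMENTS

One might try to escape Theorem 1 by using functions $K:X^r\to\mathbb R^\kappa$, with expansions over $(r-1)$-tuples of training objects in place of (2). No fixed $r$ is enough.

Let $X=\mathbb F_q^2$, and replace planes by the graphs of polynomials of degree less than $2r$. Any $2r$ points lie on at most one graph, so the VC dimension is at most $2r$.

**Theorem 4** *For this class, Theorem 1 and Corollary 1(a) hold for kernels with $r$ arguments.*

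**Proof** We show the following by induction on $r$. Let $V\subseteq\mathbb F_q$, and let $h:V\to\mathbb F_q$ be a random function whose values at any $2r$ points are independent and uniform. Given $h$, draw $m$ objects independently, some prescribed ones uniformly from the graph of $h$ and the others uniformly from $V\times\mathbb F_q$. Then, as $\#V\to\infty$, the probability of any $r$-box is within $o(1)$ of its uniform probability, uniformly over the boxes and the laws of $h$.

The case $r=0$ is trivial. For $r\ge1$, switch the objects from the graph to the uniform distribution one at a time. Let $x$ be the object being switched and $z$ the others. The indicator of the box is $g(z)F(x,z)$, where $g\in\{0,1\}$ and each $F(x,\cdot)$ is the indicator of an $(r-1)$-box. By the Cauchy–Schwarz inequality over $(h,z)$, the square of the change in probability is at most

$$\mathbf E\,\bigl(F(x_1^+,z)-F(x_1^-,z)\bigr)\bigl(F(x_2^+,z)-F(x_2^-,z)\bigr).$$

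Here $x_1^+,x_2^+$ are drawn from the graph and $x_1^-,x_2^-$ uniformly, all independently given $(h,z)$.

Expand the product. In each of the four terms, discard the event of probability $O(m/\#V)$ that the two new objects share a first coordinate with each other or with an object in $z$. The two objects are then a uniform pair with distinct first coordinates. Given them, $h$ satisfies the assumption for $r-1$ on the rest of $V$. By induction, each term is within $o(1)$ of its value for uniform objects. These four values are equal and cancel, which proves the claim.

A random polynomial of degree less than $2r$ satisfies the assumption with $V=\mathbb F_q$. Corollary 2 now gives the analogue of Theorem 1. The proof of Corollary 1(a) applies with $l^{r-1}\kappa$ features. □

In the other direction, $3d+1$ arguments suffice for every class of VC dimension $d$. Let $K(x_1,\dots,x_{3d},x)$ list the predictions of the algorithm of [17] at $x$, one for each labeling of $x_1,\dots,x_{3d}$. That algorithm has expected error below $1/3$, and boosting it [12] gives a learner whose output is an expansion in $K$. So the number of arguments needed for all classes of VC dimension $d$ is $\Theta(d)$.

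### 7.2 THE SIZE OF THE OBJECT SPACE

The value of $q$ given by our proof of Theorem 1 grows extremely fast with $l$. For a class that is not explicit, counting gives a lower bound of nearly $\sqrt{\#X}$ examples for kernel expansions.

**Proposition 1** *For all large prime powers $q$ there is a class of VC dimension at most 3, on fewer than $q^2$ objects, with the following property. For every real-valued kernel there is a distribution, labeled by a member of the class, on which every rule (2) based on $l\le q/\ln^4q$ examples errs with probability more than $1/4$.*

**Proof** Take $V\subseteq\mathbb F_q$ of size $n=\lfloor q/\ln^2q\rfloor$, and let $X=V\times\mathbb F_q$. From each of the $q^3$ graphs of polynomials of degree at most 2, choose a uniformly random subset as a member of the class. Associate with it the uniform distribution on the whole graph. Three objects lie on at most one graph, so no four objects are shattered.

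We may take $l=\lfloor q/\ln^4q\rfloor$. There are $n^{lq^3}$ ways to choose $l$ training objects on every graph. For each choice, the $nq^3$ values of the expansions on their graphs are quadratic polynomials in the kernel values and coefficients. The number of these variables is

$$n^2q^2+(l+1)q^3=O(nq^3/\ln^2q).$$

By Warren's theorem there are $\exp(o(nq^3))$ arrays of predictions in all. By Hoeffding's inequality, each agrees with at least three quarters of the $nq^3$ independent labels with probability at most $\exp(-nq^3/8)$. So for some class none does. □

### 7.3 OPEN PROBLEMS

Finite classes of VC dimension 1 are linearly separable in dimension 3 [1], whereas a class of VC dimension 3 can defeat every kernel. We do not know what happens at VC dimension 2.

We also do not know whether kernel expansions need $q^{\Omega(1)}$ examples to learn planes, or which constant is correct in the exponent $\Theta(1/d)$ of Theorem 3.

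Finally, Corollary 2 gives a general obstruction to learning from pairwise similarities, but not a characterization. It would be interesting to describe exactly the classes for which one fixed kernel makes support vectors scarce in both pictures.
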